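\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{Range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\newcommand{\Rbb}{\mathbb R}
\newcommand{\Cbb}{\mathbb C}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Ical}{\mathcal I}
\newcommand{\xb}{\mathbf x}
\newcommand{\bb}{\mathbf b}
\newcommand{\db}{\mathbf d}
\newcommand{\gb}{\mathbf g}
\newcommand{\qb}{\mathbf q}
\newcommand{\ub}{\mathbf u}
\newcommand{\vb}{\mathbf v}
\newcommand{\Gb}{\mathbf G}
\newcommand{\rhob}{\boldsymbol\rho}
\newcommand{\thetab}{\boldsymbol\theta}
\newcommand{\eps}{\varepsilon}
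\newcommand{\dd}{\mathrm d}

\title{The Atomic Norm of the G-Filter as a Semidefinite Program:\\
A Zero-Counting Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Atomic norm methods for line spectral analysis are tractable because the
atomic norm is the value of a semidefinite program. Zhu and Tang established
this equality for Georgiou's filter banks (G-filters). Earlier proofs of such
equalities rest on a Carath\'eodory--Fej\'er-type decomposition or on spectral
factorization. This paper gives a self-contained proof which needs neither. We
minimize one smooth function of $n$ weights and $n$ frequencies, where $n$ is
the size of the filter. At the minimum, a polynomial of degree at most $2n-2$
has $n$ double roots, and is therefore zero. The resulting identity places the
atomic norm and the semidefinite value in one arbitrarily short interval. The
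argument makes no assumption on ranks, and it also covers the dual program and
multiple output vectors.
\end{abstract}

\noindent\emph{Key words:} Line spectral analysis, G-filter, atomic norm,
semidefinite programming, logarithmic barrier.

\section{Introduction}\label{sec:intro}

The frequencies of a sum of sinusoids can be estimated from a short data record
by searching for the cheapest expansion of the data over a continuum of
candidate frequencies. The least cost is called the \emph{atomic norm}. Although
the search is infinite-dimensional, its value is that of a finite
\emph{semidefinite program} (SDP), see \citet{Tang13,Bhaskar13}. In systems and
control, one often passes the data first through a filter bank which amplifies a
band of interest \citep{Georgiou00}. The main theorem of
\citet[Theorem~2]{ZhuTang} says that the SDP description remains valid for any
such ``G-filter''. That theorem is the subject of the present paper.

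Three routes to results of this kind are available. The first one, taken by
\citet{Tang13} and \citet{ZhuTang}, quotes a \emph{Carath\'eodory--Fej\'er-type}
(C--F-type) decomposition of the optimal matrix into rank-one terms. For the
G-filter, the decomposition comes from \citet{Georgiou00}, and it is followed by
a computation with generalized Schur complements and pseudoinverses. The second
route, used for unfiltered data, combines convex duality with the
Fej\'er--Riesz factorization of nonnegative trigonometric polynomials
\citep{Bhaskar13,Candes14}. The third route, the simplest that we know of, is
due to \citet{Chao17}. They describe the atoms by a matrix pencil and prove the
required decomposition by singular value and Schur factorizations, in the manner
of the proof of the Kalman--Yakubovich--Popov lemma by \citet{Rantzer96}. Their
framework is wide enough to include the G-filter, see Remark~\ref{rem:compare}.
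Each of the three routes passes through a representation theorem for a whole
cone of matrices or of polynomials.

Our contribution is a proof without this intermediate theorem. A single
minimization over $2n$ real variables gives an identity, and both inequalities
between the atomic norm and the SDP value are read off from it. The tools are
that a continuous function attains its minimum on a compact set, that the
gradient vanishes at an interior minimum, and that a nonzero polynomial has no
more roots than its degree.

The ingredients have a history of their own. The link between atomic
decompositions and the minimization of $\xb^*S^{-1}\xb$ goes back to
\citet{Elfving52} in the optimal design of experiments. Optimizing a determinant
over nodes and then counting double zeros is a classical device of interpolation
and design theory \citep{Fejer32,Kiefer60,Karlin66}. \citet[Sec.~9]{Riener18}
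obtain Gaussian quadrature from first-order conditions in nodes and weights. The
$\log\det$ barrier and its duality gap are standard in interior-point methods
\citep[Ch.~11]{Boyd04}. We have not seen these ideas combined into a proof of
the SDP description, and no result of the works above is assumed in our proofs.

Sec.~\ref{sec:filter} recalls the setting. The identity is derived in
Sec.~\ref{sec:identity}, and the theorem is proved in Sec.~\ref{sec:main}.
Secs.~\ref{sec:dual} and \ref{sec:multi} contain two by-products, and
Sec.~\ref{sec:conclusion} concludes.

\subsection{Notation}

Vectors are set in boldface, and the following symbols are used.
\begin{itemize}
\item $(\,\cdot\,)^*$ is the conjugate transpose and $\|\cdot\|$ is the
Euclidean norm.
\item $M\geq0$ and $M>0$ stand for Hermitian positive semidefinite and positive
definite.
\item $\Ical=[0,2\pi)$. Frequencies are understood modulo $2\pi$.
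\end{itemize}

\section{Review of the G-filter and its atomic norm}\label{sec:filter}

Let $A\in\Cbb^{n\times n}$ have spectral radius less than one, and let the pair
$(A,\bb)$ be reachable, i.e., let $\bb,A\bb,\dots,A^{n-1}\bb$ span $\Cbb^n$. The
G-filter $\xb(t)=A\xb(t-1)+\bb y(t)$ has the transfer function
\begin{equation}\label{eq:G}
G(z)=(I-z^{-1}A)^{-1}\bb=\sum_{k=0}^\infty A^k\bb\,z^{-k},\qquad |z|\geq1.
\end{equation}
The vectors $\gb(\theta):=G(e^{i\theta})$ are the \emph{atoms}. They are smooth
in $\theta$ and never zero. If the input is a sum of complex sinusoids, then
each steady-state output vector is a linear combination of atoms. The atomic
norm of $\xb\in\Cbb^n$ is the infimum over all such finite combinations
\begin{equation}\label{eq:norm}
\|\xb\|_\Acal:=\inf\Big\{\sum_j|c_j|\,\|\gb(\varphi_j)\| \;:\;
\xb=\sum_jc_j\,\gb(\varphi_j),\ c_j\in\Cbb,\ \varphi_j\in\Ical\Big\}.
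\end{equation}
We write $\range\Gamma$ for the real linear space of the matrices
\begin{equation}\label{eq:Gamma}
\Gamma(\mu):=\frac1{2\pi}\int_\Ical\gb(\theta)\gb(\theta)^*\,\dd\mu(\theta),
\end{equation}
where $\mu$ runs over the finite \emph{signed} measures on $\Ical$.

We need two elementary properties of the atoms.

\begin{lemma}\label{lem:atoms}
\emph{(a)} The atoms span $\Cbb^n$.

\emph{(b)} Let $f(\theta)=\gb(\theta)^*R\,\gb(\theta)$ with a constant matrix
$R$. If $f$ and $f'$ both vanish at $n$ distinct frequencies, then $f\equiv0$.
\end{lemma}

\begin{proof}
(a) If $\vb^*\gb(\theta)\equiv0$, then its Fourier coefficients $\vb^*A^k\bb$
vanish, so $\vb=\mathbf 0$ by reachability.

(b) We have $G(z)=z\adj(zI-A)\bb/\det(zI-A)$, and the entries of the adjugate
have degree at most $n-1$. Hence
\[
e^{i(n-1)\theta}\,|\det(e^{i\theta}I-A)|^2f(\theta)=P(e^{i\theta})
\]
for a polynomial $P$ of degree at most $2n-2$. Both $P$ and $P'$ vanish at $n$
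distinct points, so $P=0$.
\end{proof}

\section{An identity for the filter gain}\label{sec:identity}

For weights $\rhob\in(0,\infty)^n$ and frequencies $\thetab\in\Rbb^n$, put
$\Gb(\thetab):=[\gb(\theta_1)\ \cdots\ \gb(\theta_n)]$ and
\begin{equation}\label{eq:S}
S:=\sum_{k=1}^n\rho_k\,\gb(\theta_k)\gb(\theta_k)^*
=\Gb(\thetab)\diag(\rhob)\,\Gb(\thetab)^*.
\end{equation}
This matrix belongs to $\range\Gamma$: take for $\mu$ the masses $2\pi\rho_k$ at
the points $\theta_k$.

\begin{proposition}\label{prop:identity}
For any $\xb\in\Cbb^n$ and $\eps>0$, there is a matrix $S>0$ of the form
\eqref{eq:S} such that, with $\qb:=S^{-1}\xb$,
\begin{equation}\label{eq:identity}
\|\gb(\theta)\|^2=|\qb^*\gb(\theta)|^2+\eps\,\gb(\theta)^*S^{-1}\gb(\theta)
\qquad\text{for all }\theta.
\end{equation}
\end{proposition}

\begin{proof}
Consider the open set of pairs $(\rhob,\thetab)$ with $\det\Gb(\thetab)\neq0$.
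It is nonempty by Lemma~\ref{lem:atoms}(a), and $S>0$ on it. On this set we
minimize
\begin{align*}
J&:=\tr S+\xb^*S^{-1}\xb-\eps\log\det S\\
&\phantom{:}=\sum_{k=1}^n\big(\rho_k\|\gb(\theta_k)\|^2-\eps\log\rho_k\big)
+\eps\log\frac1{|\det\Gb(\thetab)|^2}+\xb^*S^{-1}\xb .
\end{align*}
Since $\|\gb\|$ lies between two positive constants, each of the $n+2$ terms in
the second line is bounded below. On a sublevel set of $J$, each of them is
therefore bounded above as well. This keeps every $\rho_k$ away from $0$ and
$\infty$, and $\det\Gb(\thetab)$ away from $0$. So the sublevel sets are compact
(modulo $2\pi$ in $\thetab$), and $J$ has a minimizer.

Fix a minimizer. By the rules $\dd(S^{-1})=-S^{-1}(\dd S)S^{-1}$ and
$\dd\log\det S=\tr(S^{-1}\dd S)$, the differential of $J$ there is
\[
\dd J=\tr(R\,\dd S),\qquad\text{where}\quad R:=I-\qb\qb^*-\eps S^{-1}.
\]
With $f(\theta):=\gb(\theta)^*R\,\gb(\theta)$, the vanishing of the gradient reads
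\[
0=\frac{\partial J}{\partial\rho_k}=f(\theta_k),\qquad
0=\frac{\partial J}{\partial\theta_k}=\rho_kf'(\theta_k),\qquad k=1,\dots,n.
\]
The frequencies $\theta_k$ are distinct because $\det\Gb(\thetab)\neq0$.
Lemma~\ref{lem:atoms}(b) gives $f\equiv0$, which is \eqref{eq:identity}.
\end{proof}

\section{Semidefinite characterization of the atomic norm}\label{sec:main}

We state the theorem for an arbitrary vector $\xb$. In particular, it applies to
the noiseless filter outputs considered by Zhu and Tang.

\begin{theorem}[{\citealp[Theorem~2]{ZhuTang}}]\label{thm:main}
For every $\xb\in\Cbb^n$, the atomic norm $\|\xb\|_\Acal$ is equal to
\begin{equation}\label{eq:SDP}
p:=\inf\left\{\frac12(\tau+\tr\Sigma)\;:\;\tau\in\Rbb,\ \Sigma\in\range\Gamma,\
\begin{bmatrix}\tau&\xb^*\\ \xb&\Sigma\end{bmatrix}\geq0\right\}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $\eps>0$, take $S$ and $\qb$ from Proposition~\ref{prop:identity}, and
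define the real number $\gamma:=\qb^*\xb=\qb^*S\qb$. By \eqref{eq:identity}, we
have $|\qb^*\gb|\leq\|\gb\|$ at every frequency. Integrating
\eqref{eq:identity} against a signed measure gives
\begin{equation}\label{eq:trace}
\tr\Sigma=\qb^*\Sigma\qb+\eps\tr(S^{-1}\Sigma)
\qquad\text{for all }\Sigma\in\range\Gamma,
\end{equation}
and in particular $\tr S=\gamma+n\eps$. Four bounds follow.
\begin{enumerate}
\item $\|\xb\|_\Acal\geq\gamma$. Indeed, any decomposition
$\xb=\sum_jc_j\gb(\varphi_j)$ satisfies
\[
\gamma=\sum_jc_j\,\qb^*\gb(\varphi_j)\leq\sum_j|c_j|\,\|\gb(\varphi_j)\|.
\]
\item $\|\xb\|_\Acal\leq\gamma+n\eps$. Indeed, the decomposition
$\xb=S\qb=\sum_k\rho_k\big(\gb(\theta_k)^*\qb\big)\gb(\theta_k)$ costs at most
$\sum_k\rho_k\|\gb(\theta_k)\|^2=\tr S$.
\item $p\geq\gamma$. Indeed, a feasible pair $(\tau,\Sigma)$ has $\Sigma\geq0$,
hence $\tr(S^{-1}\Sigma)\geq0$, and \eqref{eq:trace} yields
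\[
0\leq\begin{bmatrix}1&-\qb^*\end{bmatrix}
\begin{bmatrix}\tau&\xb^*\\ \xb&\Sigma\end{bmatrix}
\begin{bmatrix}1\\-\qb\end{bmatrix}
=\tau-2\gamma+\qb^*\Sigma\qb\leq\tau+\tr\Sigma-2\gamma.
\]
\item $p\leq\gamma+n\eps$. Indeed, the pair $(\gamma,S)$ has the objective value
$\gamma+n\eps/2$, and it is feasible because
\[
\begin{bmatrix}\gamma&\xb^*\\ \xb&S\end{bmatrix}
=\begin{bmatrix}\qb^*\\ I\end{bmatrix}S\begin{bmatrix}\qb&I\end{bmatrix}\geq0.
\]
\end{enumerate}
Thus $\big|\,\|\xb\|_\Acal-p\,\big|\leq n\eps$ for every $\eps>0$.
\end{proof}

\begin{remark}[Comparison with the pencil argument]\label{rem:compare}
Let $\Pi$ be the orthogonal projection onto $\bb^\perp$. The multiples of
$\gb(\theta)$ form the kernel of $e^{i\theta}\Pi-\Pi A$, and every
$\Sigma\in\range\Gamma$ obeys $\Pi\Sigma\Pi=\Pi A\Sigma A^*\Pi$. After this
translation, Theorem~\ref{thm:main} can also be deduced from
\citet[Theorem~1 and Sec.~3.2]{Chao17}. That argument factors the feasible
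matrix, uses a singular value decomposition to relate two factors by a unitary
matrix, diagonalizes the unitary matrix to expose the atoms, and rescales the
rank-one terms. It is brief once these matrix theorems are granted, and it
provides a finite algorithm for the decomposition, which our proof does not.

For the equality of the two values, the proof above dispenses with all of these
steps. It uses $\range\Gamma$ only through the definition \eqref{eq:Gamma}, and
it diagonalizes nothing. A feasible matrix is never decomposed. It is only
tested against one vector, the same for all feasible matrices.
\end{remark}

Because no feasible matrix is decomposed, its rank is irrelevant. In contrast,
the proof in \citet{ZhuTang} applies to the optimal $\Sigma$ a decomposition
theorem stated for rank less than $n$, the full-rank case being set aside in
their Remark~1. The next example shows that this case does occur, even with
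fewer than $n$ sinusoids.

\begin{example}[A unique minimizer of full rank]
Take the delay filter bank $G(z)=[z^{-2}\ z^{-1}\ 1]^\top$, for which
$\range\Gamma$ is the space of Hermitian Toeplitz matrices, and take
$\xb=[0\ 2\ 3]^\top$. If $\cos\varphi=3/4$, the two atoms $\gb(\pm\varphi)$ span
the plane $2v_1-3v_2+2v_3=0$, which contains $\xb$. So $\xb$ is produced by two
sinusoids.

Let $\ub=[0\ 0\ \sqrt3]^\top$, so that $\ub^*\Sigma\ub=\tr\Sigma$ on
$\range\Gamma$. The quadratic form of a feasible block matrix at $(1,-\ub)$
equals $\tau+\tr\Sigma-6\sqrt3$. The objective is thus at least $3\sqrt3$, with
equality exactly when $(1,-\ub)$ is in the kernel of the block matrix. This
means $\tau=3\sqrt3$ and $\Sigma\ub=\xb$, which forces
\[
\Sigma=\frac1{\sqrt3}\begin{bmatrix}3&2&0\\2&3&2\\0&2&3\end{bmatrix}.
\]
The integer matrix has leading minors $3,5,3$, so $\Sigma>0$. The pair
$(\tau,\Sigma)$ is feasible by the factorization in the fourth bound, with
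$(\ub,\Sigma)$ in place of $(\qb,S)$. Hence it is the unique minimizer.
\end{example}

\section{Dual problem}\label{sec:dual}

Let $\ker\Gamma^*$ be the space of Hermitian matrices $Y$ with
$\gb(\theta)^*Y\gb(\theta)\equiv0$. The dual SDP in \citet[Sec.~7]{ZhuTang} has
the value
\[
d:=\sup\left\{\operatorname{Re}(\ub^*\xb)\;:\;\ub\in\Cbb^n,\ Y\in\ker\Gamma^*,\
\begin{bmatrix}I+Y&\ub\\ \ub^*&1\end{bmatrix}\geq0\right\}.
\]
The same identity shows that there is no duality gap.

\begin{proposition}
For every $\xb\in\Cbb^n$, we have $d=\|\xb\|_\Acal$.
\end{proposition}

\begin{proof}
The matrix constraint is equivalent to $I+Y-\ub\ub^*\geq0$. It implies
$|\ub^*\gb|\leq\|\gb\|$, so $d\leq\|\xb\|_\Acal$ as in the first bound above.
Conversely, \eqref{eq:identity} says that $Y:=\qb\qb^*+\eps S^{-1}-I$ lies in
$\ker\Gamma^*$. Hence $(\qb,Y)$ is feasible, and
$d\geq\gamma\geq\|\xb\|_\Acal-n\eps$ for every $\eps>0$.
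\end{proof}

\section{Extension to multiple output vectors}\label{sec:multi}

For a matrix $X\in\Cbb^{n\times\ell}$, let $\|X\|_\Acal$ be the infimum of
$\sum_j\|\gb(\varphi_j)\|\,\|\db_j\|$ over the finite decompositions
$X=\sum_j\gb(\varphi_j)\db_j^*$ with $\db_j\in\Cbb^\ell$. The following version
of Theorem~\ref{thm:main} is stated for noiseless output matrices in
\citet[Theorem~2]{TangZhu26}.

\begin{proposition}
The norm $\|X\|_\Acal$ is the infimum of $\frac12(\tr Z+\tr\Sigma)$ over
Hermitian $Z\in\Cbb^{\ell\times\ell}$ and $\Sigma\in\range\Gamma$ such that
$\left[\begin{smallmatrix}Z&X^*\\X&\Sigma\end{smallmatrix}\right]\geq0$.
\end{proposition}

\begin{proof}
Replace $\xb^*S^{-1}\xb$ in $J$ by $\tr(X^*S^{-1}X)$, and put $Q:=S^{-1}X$ and
$\gamma:=\tr(Q^*X)$. The proof of Proposition~\ref{prop:identity} applies with
$R=I-QQ^*-\eps S^{-1}$ and gives
$\|\gb\|^2=\|Q^*\gb\|^2+\eps\,\gb^*S^{-1}\gb$. As before, $\|Q^*\gb\|\leq\|\gb\|$,
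$\tr S=\gamma+n\eps$, and $\tr(Q^*\Sigma Q)\leq\tr\Sigma$ for feasible $\Sigma$.
The four bounds now follow, in order, from
\begin{gather*}
\gamma=\sum_j\db_j^*Q^*\gb(\varphi_j),\qquad
X=\sum_k\gb(\theta_k)\big(\rho_kQ^*\gb(\theta_k)\big)^*,\\
0\leq\tr\big(Z-X^*Q-Q^*X+Q^*\Sigma Q\big),
\end{gather*}
and the feasibility of the pair $(Z,\Sigma)=(Q^*SQ,S)$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

The SDP description of the atomic norm comes down to a count. The barrier keeps
$n$ distinct atoms in use, stationarity produces two roots for each of them, and
the filter allows only $2n-2$ roots. Two questions are not addressed here.
\begin{enumerate}
\item The identity \eqref{eq:identity} holds at every stationary point of $J$,
so any such point determines $\|\xb\|_\Acal$ to within $n\eps$. Is descent in the
$2n$ variables $(\rhob,\thetab)$ a competitive numerical method?
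\item The pencil argument also handles filters with several inputs and
frequencies confined to an arc. Can the count be adapted to those settings?
\end{enumerate}

\end{document}
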